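# Uncovered Mass, and the Benefits of Unlabeled Data in Covariate-Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning uses labeled data from a source $P$ to classify under a target $Q$ for which labels are scarce. Known minimax rates for classification under covariate-shift are worst cases over large families of pairs $(P,Q)$, and in those worst cases unlabeled data do not help. We study the limits of transfer for each pair separately.

For $\alpha$-Hölder regression functions with noise exponent $\beta$, we find a sharp dichotomy. If $\alpha\beta\le1$, the minimax excess error of *every* pair on a bounded doubling space is given, up to logarithmic terms, by an explicit *uncovered mass*. This holds for i.i.d. target labels and for any budget of sequential label requests. With i.i.d. labels, one nearest neighbor rule that ignores unlabeled data is optimal for all pairs at once. If $\alpha\beta>1$, knowing the target marginal can reduce a constant error to an exponentially small one, and the minimax error is NP-hard to approximate within a polynomial factor.

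We then identify what governs transfer when the decision boundary carries very little mass, provided the noise level is known up to a constant factor. For every pair on every separable metric space, the minimax error is, up to logarithmic terms, the largest *missing mass* of a partition with a thin boundary. No overlap between $P$ and $Q$ is required.

## 1 Introduction

A practitioner facing a transfer problem has one source $P$ and one target $Q$, and can often sample unlabeled data from both at little cost. How accurate can a classifier be for this pair? Which target points should be labeled? Do the unlabeled data have any further use?

Kpotufe and Martinet [18] gave a minimax theory for these questions in nonparametric classification. Their *transfer-exponent* $\gamma$ requires $P(B(x,r))\gtrsim r^\gamma Q(B(x,r))$. Over all pairs with exponent $\gamma$ and target dimension $d$, they obtain the rate
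$$\big(n_P^{d_0/(d_0+\gamma/\alpha)}+n_Q\big)^{-(1+\beta)/d_0}.\tag{1}$$
Here $n_P,n_Q$ are the sample sizes, $d_0=2+d/\alpha$ for near-uniform targets, and $d_0=2+\beta+d/\alpha$ for general ones. Their lower-bounds allow the learner to know both marginals, so unlabeled data cannot improve (1).

Those lower-bounds use marginals built for the purpose. They leave open whether, for a given pair, the masses of balls are the right quantities at all. They also leave open whether unlabeled data are useless for that pair, and how many label requests it requires.

We show that the answers depend on the product $\alpha\beta$. This is the exponent of the target mass near the decision boundary: a strip of width $r$ has mass of order at most $r^{\alpha\beta}$. When $\alpha\beta\le1$, an admissible boundary can be drawn around any small ball, whatever $Q$ is, and transfer is a local problem. When $\alpha\beta>1$, boundaries must pass through gaps of $Q$, and a label can be informative far from where it was observed.

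### Detailed Results and Related Work

Theorem 1 gives the minimax error of every pair when $\alpha\beta\le1$. This range contains every problem whose boundary crosses an open set on which $Q$ has a Lebesgue density bounded below; compare [1, Proposition 3.4]. Theorem 2 shows that the threshold is exact. Above it, no efficiently computable measure of discrepancy determines the rates, unless $\mathrm P=\mathrm{NP}$. Theorem 3 treats boundaries of arbitrary thinness, with smoothness replaced by a known noise profile. Bounded noise is a special case.

A first line of work refines the transfer-exponent through averaged ball-mass ratios and tail conditions [12, 20, 21]. Its lower-bounds are again worst cases over families. For regression, local rates and multiplicative interactions between the two samples appear in [22, 25, 26]. The idea of a local resolution set by the design goes back at least to [11]. Distribution-specific bounds for nearest neighbors are given in [2, 10], and our upper-bound in Theorem 1 uses their type of argument. The new content of that theorem is the converse, against all learners and for every pair.

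A second line concerns label requests. The procedures of [4, 18] request labels where the source is sparse, but come with no matching lower-bound on the number of requests. Without a source, Kpotufe, Yuan and Zhao [19] show that sparse random bumps defeat sequential learners under the noise condition used here. Our Lemma 1 adapts their idea.

A third line studies unlabeled data under assumptions on the mass near the boundary [3, 23]; see [13] for a general discussion. Wei et al. [24] and Cai et al. [8] show that *expansion* of the marginals suffices for labels to propagate. On graphs, label selection for labelings with small cut is studied in [9, 15, 16]. Theorem 3 assumes nothing about the marginals, and gives a condition that is both necessary and sufficient up to logarithmic terms. Its proof uses the correlated sampling of Broder [6] and Kleinberg and Tardos [17] to turn an arbitrary hard prior into independent signs on a partition.

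### Paper Outline

Section 2 contains definitions and examples, and Section 3 states the results. Sections 4 and 5 prove the lower and upper-bounds of Theorems 1 and 3. Section 6 proves Theorem 2.

## 2 Preliminaries

### 2.1 Basic Distributional Setting

Let $(\mathcal X,\rho)$ be a separable metric space, with closed balls $B(x,r)$. We write $P,Q$ for the source and target *marginals*. Labels take values in $\{\pm1\}$, and $f(x)=\mathbb E[Y\mid X=x]$ is the same under source and target. The excess error of a classifier $h$ is
$$\mathcal E(h)=\int|f|\,\mathbb 1\{hf<0\}\,dQ .$$
The space is *$D$-doubling* if each ball is covered by $2^D$ balls of half its radius. Subsets of $\mathbb R^D$ with the sup-norm are examples, after changing $D$ by a constant factor.

### 2.2 Learners and Label Requests

A learner receives $n_P$ labeled source points and a pool of $n_Q$ unlabeled target points, all independent. It requests labels from the pool one at a time, and each choice may depend on the labels seen so far. It may make at most $m$ requests in expectation. The case $m=n_Q$ is the usual i.i.d. setting. As in [18], learners may know $P$ and $Q$, which models unlimited unlabeled data. They may also be randomized. We set $n=n_P+n_Q+2$.

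**Definition 1 (Design).** A *design* is a measurable $s:\mathcal X\to[0,1]$ with $n_Q\int s\,dQ\le m$. It labels each pool point $X$ independently with probability $s(X)$. The expected number of labeled points in a set is then given by
$$\mu_s=n_PP+n_Q\,sQ .$$

### 2.3 Classification Regimes

The first regime is that of [1, 18], with the metric scaled so that the Hölder constant is one.

**(H)** Fix $\alpha\in(0,1]$ and $\beta\ge0$. For $b>0$, the class $\mathcal H(b)$ consists of all $f:\mathcal X\to[-1,1]$ with
$$|f(x)-f(y)|\le\rho(x,y)^\alpha\quad\text{for all }x,y,\qquad Q(0<|f|\le t)\le bt^\beta\quad\text{for all }t>0 .$$
We write $R(b)=\inf_{\hat h}\sup_{f\in\mathcal H(b)}\mathbb E\,\mathcal E(\hat h)$. **The pair $(P,Q)$ is fixed in this definition.**

The second regime constrains the mass near the boundary directly. For a finite Borel partition $\Pi$, let $\Pi(x)$ be the cell containing $x$, and let $\Delta_\Pi(x)=\rho(x,\mathcal X\setminus\Pi(x))$. Fix a $\sigma$-finite measure $\omega$ on $(0,\infty)$, and put
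$$\operatorname{Per}(\Pi)=\iint\mathbb 1\{\Delta_\Pi(x)<r\}\,d\omega(r)\,dQ(x).\tag{2}$$
The integrand records whether $\Pi$ *splits* the open ball of radius $r$ around $x$, that is, whether this ball meets two cells. A labeling $\sigma:\mathcal X\to\{\pm1\}$ is identified with the partition into its level sets.

For $d\omega=\kappa r^{-\kappa-1}dr$ we get $\operatorname{Per}(\sigma)=\int\Delta_\sigma^{-\kappa}dQ$. This is a moment form of probabilistic Lipschitzness [23], with $\kappa$ in the role of $\alpha\beta$. For a point mass $\omega$ we get the consistency loss of [8, 24], a nonlocal perimeter of the kind studied in [7].

**(T)** Fix a measurable *noise profile* $a:\mathcal X\to[0,1/2]$ and $\Lambda\ge1$. The class $\mathcal T(b)$ consists of all $f:\mathcal X\to[-1,1]$ for which some labeling $\sigma$ satisfies
$$a\le\sigma f\le\Lambda a,\qquad\operatorname{Per}(\sigma)\le b .$$
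Taking $a\equiv\tau$ and $\Lambda=1/\tau$ gives the bounded noise condition $|f|\ge\tau$.

### 2.4 Uncovered Mass and Missing Mass

Under (H), a point with margin $t$ shares its Bayes label with a ball of radius about $t^{1/\alpha}$. About $t^{-2}$ labels in that ball reveal it. Write $B_t(x)=B(x,t^{1/\alpha})$.

**Definition 2 (Uncovered mass).** Let
$$u_b(t)=\inf_{s}\;Q\big\{x:\ \mu_s(B_t(x))<t^{-2},\ \ Q(B_t(x))\le bt^\beta\big\},$$
where the infimum is over designs, and let
$$\Psi(b)=\sup_{0<t\le1}\;t\cdot\min\{u_b(t),\,bt^\beta\}.$$

The second condition in $u_b$ discards balls too heavy to have margin $t$. When $m=n_Q$, the infimum is attained at $s\equiv1$.

**Example 1 (Transfer-exponent).** Let $m=n_Q$, and suppose the pair has exponent $\gamma$. If $Q(B(x,r))\gtrsim r^d$ on the support of $Q$, then $u_b(t)=0$ once $t^{2+d/\alpha}(n_Pt^{\gamma/\alpha}+n_Q)$ exceeds a constant. If the support only has covering numbers $O(r^{-d})$, then
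$$u_b(t)\lesssim t^{-2-d/\alpha}\big/(n_Pt^{\gamma/\alpha}+n_Q).$$
These two bounds on $u_b$ give the two rates in (1).

**Example 2 (Vanishing source density).** Let $Q$ be uniform on $[-1,1]$ and let $P$ have density proportional to $|x|^\gamma$, with $\gamma>0$, as in [18, Example 3]. Let $\alpha\beta<1$ and $d_0=2+1/\alpha$. At level $t$ the source leaves uncovered an interval of length about $1\wedge(n_Pt^{d_0})^{-1/\gamma}$, as long as this length exceeds $t^{1/\alpha}$. For $n_Q=0$ this gives
$$\Psi\asymp n_P^{-(1+\beta)/(d_0+\gamma\beta)}+n_P^{-(1+1/\alpha)/(d_0+\gamma/\alpha)},$$
which is polynomially smaller than (1). Covering the interval costs $t^{-d_0}$ labels per unit length. So, given a large pool, $m\le n_P$ well-placed labels do the work of about $(n_Pm^\gamma)^{1/(1+\gamma)}$ i.i.d. target labels.

**Definition 3 (Missing mass).** Under (T), fix a design $s$ and define the *information measure* $I=a^2\mu_s$. Let
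$$M(\Pi)=\int a(x)\,\mathbb 1\{I(\Pi(x))\le1\}\,dQ(x),\qquad\Phi(b)=\sup_{\Pi:\ \operatorname{Per}(\Pi)\le b}M(\Pi).$$

Under bounded noise, $M(\Pi)$ is proportional to the target mass of the cells that expect only a bounded number of labeled points. The name comes from the analogy with Good's missing mass [14].

**Example 3 (Expansion).** Let $\omega$ be a unit mass at $r$. Suppose that, in every set $S$ with $I(S)\le1$, a fraction $\varphi$ of the $Q$-mass lies at distance less than $r$ from the complement of $S$. Summing over cells gives $\Phi(b)\le b/\varphi$.

**Example 4 (Target of higher dimension).** Let $\mathcal X=Z\times[0,1]$ with the maximum metric, $Q=Q_Z\otimes\mathrm{Leb}$ and $P=Q_Z\otimes\delta_0$. Assume that all balls in $Z$ of radius $r\le 1$ have $Q_Z$-mass $\gtrsim r^d$. Here $\gamma=\infty$. Take bounded noise and $\kappa\ge1$.

On a fiber $\{z\}\times[0,1]$ that meets two cells, $\Delta_\Pi^{-\kappa}$ is not integrable. So if $\operatorname{Per}(\Pi)\le b$, almost every fiber lies in one cell. Hence $\Delta_\Pi(x)\ge r$ implies $I(\Pi(x))\gtrsim n_Pr^d$. Since $Q(\Delta_\Pi<r)\le br^\kappa$, we get $\Phi(b)\lesssim b\,n_P^{-\kappa/d}$ without any target label.

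## 3 Results Overview

Throughout, $\delta\in(0,1/2)$ is arbitrary. It may be taken to be any negative power of $n$.

### 3.1 Minimax Rates for Every Pair

**Theorem 1.** Let $K=C\log^C(n/\delta)$.

* **(i) Lower-bound.** If $\alpha\beta\le1$ and $\mathcal X$ is bounded and $D$-doubling, then for all $P,Q,n_P,n_Q,m,b$,
$$\Psi(b)\le K\,R(Kb)+\delta .$$
* **(ii) Upper-bound.** On any $\mathcal X$, and for all $\alpha,\beta,P,Q,n_P,n_Q,m,b$,
$$R(b)\le K\,\Psi(Kb)+\delta .$$
This bound is attained by a design followed by a nearest neighbor rule. If $m=n_Q$, the procedure does not depend on $P,Q,\alpha,\beta,b$.

The constant $C$ depends only on $\alpha,\beta$ and, in (i), on $D$ and the diameter of $\mathcal X$.

Two conclusions follow for $\alpha\beta\le1$, for each pair and up to the stated logarithms. With i.i.d. labels, knowing the marginals is of no benefit. With a label budget, the only benefit of knowing them is in choosing the design, and sequential requests do no better than requests made all at once.

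**Remark 1 (The factor in the noise constant).** The function $R(b)$ can be very sensitive to $b$, already when $Q$ is a point mass. This is why $K$ also appears inside the argument. If $Q(B(x,r))\lesssim r^{d}$ for some $d>\alpha\beta$, the second condition in Definition 2 is void at polynomially small $t$. Changing $b$ by a factor $K$ then changes the contribution of such $t$ to $\Psi$ by at most a factor $K$. In particular, the exponents in Example 2 are exact.

### 3.2 The Threshold is Sharp

Let $\operatorname{ind}(G)$ denote the size of a largest independent set of a graph $G$.

**Theorem 2.** Let $\alpha\beta>1$ and $n_Q=0$.

* **(i) Unlabeled data become essential.** Let $b\ge10^\beta$. On $[0,1]$ there are a source $P$ and targets $Q^1,Q^2$ with the following properties. For each of the two pairs, $R(b)\le e^{-cn_P}$, where $c=c(b,\beta)>0$. Yet any learner that sees only the source sample has worst-case excess error at least $1/80$ on one of the pairs, for every $n_P$.
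* **(ii) The rate becomes intractable.** From a graph $G$ on $v\ge2$ vertices, one can compute in polynomial time a finitely supported rational measure $P=Q$ on $([0,1]^3,\|\cdot\|_\infty)$, a sample size $n_P\le v^C$, and a number $\lambda_v>0$, such that
$$\tfrac18\,\lambda_v\operatorname{ind}(G)\le R(b)\le C\lambda_v\operatorname{ind}(G)\log v\qquad\text{for all }1\le b\le v .$$
Here $C=C(\alpha,\beta)$.

For every $\epsilon>0$, approximating $\operatorname{ind}(G)$ within a factor $v^{1-\epsilon}$ is NP-hard [27]. So (ii) shows that approximating $R(b)$ within some fixed power of the input length is NP-hard, even with $n_P$ written in unary. This remains true with the logarithmic slack in $b$ allowed in Theorem 1.

### 3.3 Thin Boundaries

Fix a design $s$, and call $n_P$ source points together with $n_Q$ pool points labeled by $s$ a *block*. Let $\bar R_k(b)$ be the minimax excess error over $\mathcal T(b)$ given $k$ independent blocks.

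**Theorem 3.** There is a constant $C$, depending only on $\Lambda$, such that for all $\mathcal X,P,Q,\omega,a,s,n_P,n_Q,b$,
$$\text{(i)}\quad\bar R_1(b)\ge\frac{\Phi(b)}{100},\qquad\qquad\text{(ii)}\quad\bar R_k(b)\le C\,\Phi(Cb\log n)+\delta\quad\text{for }k\ge C\log^3(1/\delta).$$

The constant does not depend on any dimension. Up to logarithms, the theorem says that transfer has only one obstruction: the space can be cut along a thin boundary into cells that receive almost no labeled information. Part (i) also holds for any selection rule that ignores labels, with $s$ its expected labeling density. So minimizing $\Phi$ over designs gives an optimal rule of this kind, up to the same logarithms.

## 4 Lower Bound Analysis

The main difficulty in Theorem 1(i) is that the marginals are given. Earlier constructions place the target mass on the flat tops of the bumps. Here the bumps must be fitted to $Q$, and the noise condition must hold on their slopes at every scale. We begin with a lemma that handles sequential requests.

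### 4.1 Sparse Bumps

**Lemma 1.** Let $U_1,\dots,U_J$ be disjoint sets. Let $g_j$ vanish outside $U_j$, with $0\le g_j\le\tau\le1/2$ and $\int g_j\,dQ\ge\lambda$. Let $1\le S\le J$ be an integer. Suppose that $\sum_j\xi_jg_j\in\mathcal H(b)$ whenever $\xi\in\{0,\pm1\}^J$ has at most $S$ nonzero entries. If
$$\bar N\doteq\max_jn_PP(U_j)+\min\Big\{\max_jn_QQ(U_j),\ \frac{4m}J\Big\}\le\frac1{8\tau^2},$$
then $R(b)\ge S\lambda/8$.

*Proof.* Form $S$ disjoint groups of $G=\lfloor J/S\rfloor$ indices each, and note that $SG\ge J/2$. Define a prior that is independent across groups. With probability $1/2$, a group is *empty*, meaning that all its $\xi_j$ vanish. Otherwise one uniformly chosen index in the group receives a uniform sign.

Fix a learner. Let $N_j$ be the expected number of labeled points in $U_j$, given that the group of $j$ is empty. The source contributes $n_PP(U_j)$ to $N_j$, and requests contribute at most $n_QQ(U_j)$. Conditioning on an event of probability $1/2$ at most doubles an expectation, so the contributions of requests also sum to at most $2m$. Hence the average of $N_j$ over the $SG$ indices is at most $\bar N$.

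Fix the other groups, and compare the empty group with $\xi_j=\pm1$. The law of a label changes only in $U_j$, with Kullback–Leibler divergence $-\frac12\log(1-g_j^2)\le\tau^2$. By the chain rule, the divergence between the two transcripts is at most $\tau^2$ times the expected number of labels in $U_j$ under the empty group.

Apply Pinsker's inequality to both signs, and average over the other groups using Jensen's inequality. The laws of the transcript under $\xi_j=+1$ and $\xi_j=-1$ are then within total variation $\sqrt{2\tau^2N_j}$. At each $x\in U_j$, the two error probabilities therefore sum to at least $1-\sqrt{2\tau^2N_j}$. The Bayes risk is at least
$$\sum_j\frac{\lambda}{4G}\Big(1-\sqrt{2\tau^2N_j}\Big)\ge\frac{S\lambda}4\Big(1-\sqrt{2\tau^2\bar N}\Big)\ge\frac{S\lambda}8.\qquad\square$$

### 4.2 Proof of Theorem 1(i)

Fix $t\in(0,1]$ and put $w=\min\{u_b(t),bt^\beta\}$. We may assume $tw>\delta$, so that $t>\delta$ and $w>\delta$. We will show that $R(Kb)\ge tw/K$.

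Let $\ell=\log(n/\delta)$, $H=A\ell^{1/\alpha}$ and $r=t^{1/\alpha}/H$, where $A$ is a large constant. The constants $C$ below do not depend on $A$.

**Cells.** Let $\mathcal Z$ be a maximal set of points at pairwise distances greater than $r$. Partition $\mathcal X$ into Borel cells $V_z\subset B(z,r)$, $z\in\mathcal Z$. Put $q_z=Q(V_z)$ and $U_z=B(z,2r)$. By doubling, a ball of radius $ir$ contains at most $C(1+i)^D$ points of $\mathcal Z$.

Call a cell *negligible* if $q_z<q_{\min}\doteq\delta/(2|\mathcal Z|)$. Negligible cells have total mass at most $w/2$. Let $L=\lfloor\log_2(1/q_{\min})\rfloor+1$. Since $r\ge\delta^{1/\alpha}/H$, we have $L\le C(1+\log A)\ell$. So we can fix $A$ such that $H\ge3L+3$ and $L/H^{2\alpha}$ is smaller than any prescribed constant.

**Peaks.** Call $z$ a *peak* if $q_{z'}\le2q_z$ for every $z'\in\mathcal Z$ within distance $3r$ of $z$. Only the cells of such $z'$ meet $U_z$, so a peak satisfies
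$$Q(U_z)\le Cq_z.\tag{3}$$
Starting from a non-negligible cell, move repeatedly to a center within distance $3r$ whose cell has more than twice the current mass. This process reaches a peak in at most $L$ steps. Fix one such path for each cell, and let $z(x)$ be the peak reached from the cell of $x$. Since $(3L+3)r\le t^{1/\alpha}$,
$$U_{z(x)}\subset B_t(x).\tag{4}$$
A cell that reaches $z$ in $i$ steps has its center within $3ir$ of $z$, and has mass at most $2^{-i}q_z$. Hence
$$Q\{x:z(x)=z\}\le\sum_{i\ge0}C(1+i)^D2^{-i}q_z\le Cq_z.\tag{5}$$

**A family that the budget cannot cover.** Let
$$E=\{x:\ n_PP(B_t(x))<t^{-2},\ \ Q(B_t(x))\le bt^\beta\}.$$
For every design, the set measured in Definition 2 is contained in $E$. Keep only the peaks $z(x)$ with $x\in E$. By (4), each of them satisfies
$$n_PP(U_z)<t^{-2},\qquad q_z\le bt^\beta.\tag{6}$$
Sort these peaks into at most $L$ classes according to the dyadic interval $(q,2q]$ that contains $q_z$. Call a class of $J_0$ peaks *affordable* if $n_Qq\ge t^{-2}$ and $J_0t^{-2}\le m/L$.

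Set $s=t^{-2}/(n_Qq_z)$ on $V_z$ for each peak $z$ in an affordable class, and $s=0$ elsewhere. This is a design. By (4), it gives $\mu_s(B_t(x))\ge t^{-2}$ whenever $z(x)$ is in an affordable class. Using (5),
$$w\le u_b(t)\le\frac w2+C\sum_{\text{unaffordable classes}}J_0\,q .$$
So some unaffordable class has $J_0q\ge w/(CL)$. Choose greedily $J\ge J_0/C$ of its peaks at pairwise distances greater than $4r$. Their sets $U_z$ are disjoint.

Since the class is unaffordable, either $n_QQ(U_z)\le Ct^{-2}$ for all these peaks, by (3), or $m/J\le CLt^{-2}$. Together with (6), this gives
$$\bar N\le CLt^{-2}.\tag{7}$$

**Bumps.** For a chosen peak $z$, let $\nu$ be the image of $Q|_{U_z}$ under $x\mapsto\rho(x,z)$. The Hardy–Littlewood inequality states that
$$\mathrm{Leb}\Big\{\varrho:\ \sup_{y>0}\frac{\nu([\varrho-y,\varrho+y])}{2y}>T\Big\}\le\frac{3\nu(\mathbb R)}T .$$
Take $T=12\nu(\mathbb R)/r$, so that the right side is $r/4$. By (3), there is then a radius $\varrho_z\in[3r/2,2r]$ with
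$$\nu([\varrho_z-y,\varrho_z])\le Cq\min\{1,y/r\}\qquad\text{for all }y>0.\tag{8}$$
Define
$$g_z(x)=\tfrac12\big(\varrho_z-\rho(x,z)\big)_+^\alpha .$$
Then $g_z\le\tau\doteq r^\alpha=t/H^\alpha$, and $\int g_z\,dQ\ge q\tau/4$ because $g_z\ge\tau/4$ on $V_z$. Each $g_z$ has Hölder constant $1/2$. The supports are disjoint, so every signed sum has Hölder constant $1$.

**Noise condition.** This is the only step that uses $\alpha\beta\le1$, through the inequality $\min\{1,x\}\le x^{\alpha\beta}$. By (8), for all $y>0$,
$$Q(0<g_z\le y)\le Cq\min\{1,(2y)^{1/\alpha}/r\}\le CqH^{\alpha\beta}(y/t)^\beta .$$
Let $S=\min\{J,\lceil w/q\rceil\}$. By (6), $Sq\le w+q\le2bt^\beta$. So every signed sum of at most $S$ bumps lies in $\mathcal H(CHb)$.

**Concluding.** By (7) and the choice of $A$, we have $\tau\le1/2$ and $\tau^2\bar N\le CL/H^{2\alpha}\le1/8$. Also $Sq\ge w/(CL)$. Lemma 1 gives
$$R(CHb)\ge\frac{Sq\tau}{32}\ge\frac{tw}{CLH^\alpha}.$$
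Since $R$ is nondecreasing, the claim follows. $\square$

### 4.3 Proof of Theorem 3(i)

Let $\operatorname{Per}(\Pi)\le b$. Give the cells of $\Pi$ independent uniform signs to obtain $\sigma$, and set $f=\sigma a$. Any ball split by $\sigma$ is split by $\Pi$, so $f\in\mathcal T(b)$.

Flipping a cell $V$ changes the law of a block by Kullback–Leibler divergence
$$\int_Va\log\frac{1+a}{1-a}\,d\mu_s\le3I(V).$$
This computation uses only the expected density of labeled points. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So every point of a cell with $I(V)\le1$ is misclassified with average probability at least $e^{-3}/4>1/100$. Integrating against $a\,dQ$ gives $\bar R_1(b)\ge M(\Pi)/100$. $\square$

## 5 Upper-bound Analysis

### 5.1 Proof of Theorem 1(ii)

Put
$$L=\lceil\log_2(2/\delta)\rceil,\qquad\ell=\log(16n/\delta),\qquad\lambda=\sqrt{80L\ell},\qquad b'=(3\lambda)^\beta b .$$

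**The procedure.** For each $\tau\in\{2^{-1},\dots,2^{-L}\}$, let $t=\tau/\lambda$, and choose a design $s_\tau$ that attains $u_{b'}(t)$ up to $\delta/8$. Label the pool using the average $s$ of these $L$ designs. If $m=n_Q$, take every $s_\tau\equiv1$.

To classify $x$, order the labeled points by distance to $x$, breaking ties by index. Let $S_k$ be the sum of the first $k$ labels. Return the sign of the first $S_k$ with $|S_k|>\sqrt{2k\ell}$, and return $+1$ if there is none. This is the adaptive rule of [2], a close relative of the rule in [18].

**Analysis.** Suppose $\tau<|f(x)|\le2\tau$, and let $t=\tau/\lambda\le\tau/2$. On $B_t(x)$, the function $f$ has constant sign and $\tau/2\le|f|\le3\tau$. The noise condition then gives $Q(B_t(x))\le b't^\beta$. It also bounds the mass of all such $x$ by $b't^\beta$. Therefore, outside a set of mass at most $\min\{u_{b'}(t),b't^\beta\}+\delta/8$, these points satisfy
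$$\mu_s(B_t(x))\ge\frac{1}{Lt^2}=\frac{80\ell}{\tau^2}.$$

Fix such an $x$, say with $f(x)>0$. By Chernoff's bound, $B_t(x)$ contains at least $40\ell/\tau^2$ labeled points, except with probability $\delta/8$. Condition on the locations of the labeled points. By Hoeffding's inequality, every $S_k$ is within $\sqrt{2k\ell}$ of its mean, except with probability $2ne^{-\ell}=\delta/8$.

On these two events, $S_k\ge k\tau/2-\sqrt{2k\ell}$ as long as the $k$-th neighbor lies in $B_t(x)$. So the rule cannot stop there with the wrong sign, and it has stopped once $k>32\ell/\tau^2$. It therefore classifies $x$ correctly.

Summing over levels,
$$\mathbb E\,\mathcal E(\hat h)\le2^{-L}+\frac\delta4+\sum_\tau2\tau\Big(\min\{u_{b'}(t),b't^\beta\}+\frac\delta8\Big)\le2\lambda L\,\Psi(b')+\delta .$$
Since $\Psi$ is nondecreasing, the claim follows. $\square$

### 5.2 Proof of Theorem 3(ii)

The idea is the following. Under a given prior, a point is easy to classify if enough labeled information lies on points whose signs almost always move with its own. If many points are not easy, we use draws from the prior to build a partition with a thin boundary and large missing mass.

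We regard an element of $\mathcal T(b)$ as a pair $(f,\sigma)$. Let
$$d(h,h')=\int a\,\mathbb 1\{h\ne h'\}\,dQ,$$
so that $\mathcal E(h)\le\Lambda\,d(h,\sigma)$. Set
$$\theta=\frac1{480(1+\Lambda)},\qquad J=\Big\lceil\frac2\theta\log n\Big\rceil,\qquad b'=2000(J+1)b,$$
$$\delta'=\frac\delta{4\Lambda},\qquad k_0=\Big\lceil20\log\frac{120}{\delta'}\Big\rceil,\qquad\varepsilon_*=480\,\Phi(b')+\delta' .$$

**Lemma 2 (One round).** Let $\varepsilon>\varepsilon_*$. Let $\Theta\subset\mathcal T(b)$ be finite, with $d(\sigma,\sigma')\le2\varepsilon$ for any two of its labelings. Then some learner using $k_0$ blocks has $\mathbb E\,d(\hat h,\sigma)\le\varepsilon/32$ throughout $\Theta$.

*Proof.* The risk vectors of randomized learners form a convex subset of $\mathbb R^\Theta$. By the separating hyperplane theorem, it suffices to show that every prior $\pi$ on $\Theta$ has Bayes risk at most $\varepsilon/40$.

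Draw $\sigma,\sigma'$ independently from $\pi$. Let $A=\{\sigma\ne\sigma'\}$ and $p(x)=\mathbb P(x\in A)$. Then
$$\int a\,p\,dQ=\mathbb E\,d(\sigma,\sigma')\le2\varepsilon .$$
Let $\chi(x,y)$ be a most likely value of $\sigma(x)\sigma(y)$, and define
$$e(x,y)=\pi\{\sigma(x)\sigma(y)\ne\chi(x,y)\}\le\tfrac12,\qquad N(x)=\{y:e(x,y)\le\theta p(x)\}.$$
Call $x$ *served* if $I(N(x))\ge1/2$. All these objects depend on a point only through its sign pattern over $\Theta$. There are finitely many patterns, so all sets below are measurable and all partitions are finite.

*Step 1: the Bayes risk.* At a served point $x$, predict the sign of
$$Z=\sum_{i:\ X_i\in N(x)}\chi(x,X_i)\,a(X_i)\,Y_i ,$$
where the sum runs over labeled points. Let $N_\sigma$ be the set of $y\in N(x)$ with $\sigma(x)\sigma(y)\ne\chi(x,y)$. Since $a\le\sigma f\le\Lambda a$,
$$\sigma(x)\,\mathbb E[Z\mid f,\sigma]\ge k_0\big(I(N(x))-(1+\Lambda)I(N_\sigma)\big).$$
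We have $\mathbb E_\pi I(N_\sigma)\le\theta p(x)I(N(x))$. By Markov's inequality, the right side above is at least $k_0I(N(x))/2$, except with prior probability $2(1+\Lambda)\theta p(x)=p(x)/240$.

Given $f$, the variable $Z$ is a sum of independent terms bounded by $1/2$, with total variance at most $k_0I(N(x))$. Outside the exceptional event, Bernstein's inequality bounds the error probability by
$$\exp\big(-3k_0I(N(x))/28\big)\le e^{-k_0/20}\le\varepsilon/120 .$$

At an unserved point, predict the label that is more likely under $\pi$. This errs with probability at most $p(x)$. The Bayes risk is therefore at most
$$\frac\varepsilon{120}+\frac\varepsilon{120}+U,\qquad\text{where }U=\int_{\text{unserved}}a\,p\,dQ .$$
It remains to prove that $U\le\varepsilon/120$. Suppose that this fails.

*Step 2: a random partition.* Let $A_1,A_2,\dots$ be independent copies of $A$, and let $T(x)=\min\{i:x\in A_i\}$, with $\min\emptyset=\infty$. Say that $A$ splits a set $B$ if it contains part of $B$ but not all of it. The first $A_i$ that meets $B$ either contains $B$ or splits it. So, whenever $\mathbb P(A\text{ meets }B)>0$,
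$$\mathbb P(T\text{ is not constant on }B)=\frac{\mathbb P(A\text{ splits }B)}{\mathbb P(A\text{ meets }B)}.\tag{9}$$
Take $J$ independent copies $T_1,\dots,T_J$ of $T$, independent of $A$. Let $\Pi$ have $\mathcal X\setminus A$ as one cell, and divide $A$ into the level sets of $(T_1,\dots,T_J)$.

*Step 3: its boundary is thin.* If $\Pi$ splits a ball $B$, then either $A$ splits $B$, or $B\subset A$ and some $T_j$ is not constant on $B$. If $A$ almost surely misses $B$, neither happens. Otherwise (9) gives
$$\mathbb P(\Pi\text{ splits }B)\le\mathbb P(A\text{ splits }B)\Big(1+J\,\frac{\mathbb P(B\subset A)}{\mathbb P(A\text{ meets }B)}\Big)\le(J+1)\,\mathbb P(A\text{ splits }B).$$
The small denominator in (9) cancels because we subdivide only inside $A$. If $A$ splits $B$, then $\sigma$ or $\sigma'$ splits $B$. Integrating over balls as in (2) gives $\mathbb E\operatorname{Per}(\Pi)\le2(J+1)b$. Hence
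$$\mathbb P(\operatorname{Per}(\Pi)>b')\le1/1000.\tag{10}$$

*Step 4: its missing mass is large.* Let $x$ be unserved with $p(x)>0$, and let $y\notin N(x)$. The set $A$ splits $\{x,y\}$ exactly when $\sigma(x)\sigma(y)\ne\sigma'(x)\sigma'(y)$. This event has probability
$$w=2e(x,y)(1-e(x,y))\ge e(x,y)>\theta p(x).$$
The set $A$ meets $\{x,y\}$ with probability at most $p(x)+w$. So (9) gives $\mathbb P(T(x)\ne T(y))\ge\theta/2$.

Since $I(\mathcal X)\le n/4$, the points outside $N(x)$ that agree with $x$ in every $T_j$ have expected $I$-mass at most $(n/4)(1-\theta/2)^J\le1/4$. With probability at least $1/2$, independently of $A$, this mass is at most $1/2$. Also $I(N(x))<1/2$. Therefore
$$\mathbb P\big(x\in A,\ I(\Pi(x))\le1\big)\ge p(x)/2 .$$

Let $M'=\int_Aa\,\mathbb 1\{I(\Pi(x))\le1\}\,dQ$. Then $M'\le M(\Pi)$ and $\mathbb EM'\ge U/2>\varepsilon/240$. Moreover $M'\le d(\sigma,\sigma')\le2\varepsilon$ always. It follows that
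$$\mathbb P(M'>\varepsilon/480)\ge1/960 .$$
Together with (10), this shows that some realization of $\Pi$ has $\operatorname{Per}(\Pi)\le b'$ and $M(\Pi)>\varepsilon/480>\Phi(b')$. This contradicts the definition of $\Phi$. $\square$

**Finite families.** We now localize repeatedly, in the spirit of Le Cam and Birgé [5]. Let $\Theta\subset\mathcal T(b)$ be finite, and start with $\varepsilon=1/2$. While $\varepsilon>\varepsilon_*$, do the following on fresh blocks.

1. Run the learner of Lemma 2 independently $k_1$ times.
2. Choose an output $\hat h$ that is within $d$-distance $\varepsilon/4$ of more than half of the outputs.
3. Replace $\Theta$ by its members with $d(\hat h,\sigma)\le\varepsilon/2$, and then halve $\varepsilon$.

If step 2 is impossible or $\Theta$ becomes empty, stop with an arbitrary classifier. Otherwise, at the end, return the labeling of any remaining member.

The diameter of $\Theta$ stays at most $2\varepsilon$, so Lemma 2 applies in every round. If the truth is in $\Theta$, each output is within $\varepsilon/8$ of it with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs are this close, except with probability $e^{-k_1/8}$. In that case step 2 is possible and $d(\hat h,\sigma)\le3\varepsilon/8$, so the truth survives step 3.

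There are at most $\log_2(1/\delta')$ rounds. Choose $k_1=O(\log(1/\delta'))$ so that the total failure probability is at most $\delta/2$. The procedure uses $O(\log^3(1/\delta'))$ blocks, and its expected excess error is at most
$$2\Lambda\varepsilon_*+\delta/2=960\Lambda\,\Phi(b')+\delta.\tag{11}$$

**The whole class.** Let $\mathbb P_0$ be the law of the data when labels are fair coins. It dominates the law of the data under every $f$, with a bounded density. For the purpose of expected excess error, a learner is described by its probability $\phi(\text{data},x)\in[0,1]$ of predicting $+1$, and every such $\phi$ defines a learner.

These functions form a weak\*-compact subset of $L^\infty(\mathbb P_0\otimes Q)$, and the risk at each $f$ is weak\*-continuous. So the learners that meet the bound (11) at a given $f$ form a closed set. We have shown that these sets have the finite intersection property. By compactness, one learner meets (11) on all of $\mathcal T(b)$. $\square$

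## 6 Analysis for $\alpha\beta>1$

### 6.1 Proof of Theorem 2(i)

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_5$ of equal length. Let $P$ be uniform on $I_1\cup I_5$. Let $Q^1$ be uniform on the complement of $I_2$, and $Q^2$ uniform on the complement of $I_4$. Each target is supported on two intervals, one containing $I_1$ and the other containing $I_5$.

**Known target.** Let $f\in\mathcal H(b)$. Suppose that, on one of these two intervals, $f$ takes both the value zero and a nonzero value. Then some zero is an endpoint of an interval on which $f\ne0$. By smoothness, $Q(0<|f|\le t)\ge t^{1/\alpha}$ for all small $t$. This contradicts the noise condition, because $1/\alpha<\beta$.

So on each of the two intervals, $f$ either vanishes identically or has a constant strict sign. In the second case, let $t_0=(8b)^{-1/\beta}$. The noise condition gives $|f|>t_0$ on at least half of the corresponding $I_j$, $j\in\{1,5\}$. Hence $|\mathbb E_P[Y\mathbb 1\{X\in I_j\}]|\ge t_0/4$. By Hoeffding's inequality, a majority vote over the source labels in $I_j$ errs with probability at most $\exp(-n_Pt_0^2/32)$.

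**Unknown target.** Let $f^i$ equal $-1/10$ to the left of the gap of $Q^i$, equal $+1/10$ to its right, and be linear in the gap. Then $f^i\in\mathcal H(b)$ for the target $Q^i$. The functions $f^1,f^2$ give the same source distribution and have opposite signs on $I_3$. For any classifier, the two excess errors sum to at least $\frac1{10}\cdot\frac14$. $\square$

### 6.2 Proof of Theorem 2(ii)

Each vertex of $G$ will be represented by many points, and each edge by finely sampled segments along which $f$ cannot change sign. The points of a vertex can then carry both signs only if no neighboring vertex carries a sign.

We use one elementary fact. Two disjoint segments in $[0,1]^3$, possibly reduced to points, whose endpoints have a common denominator $B\ge2$, are at distance at least $B^{-6}$. Indeed, their difference set is a parallelogram that avoids the origin. Its Euclidean distance to the origin is a distance to a vertex, a line or a plane, and the determinant formulas bound this below by $B^{-3}/3$.

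**Construction.** Let $N=v^3$. Place $N$ *items* at the points $(i/N,i^2/N^2,i^3/N^3)$, $1\le i\le N$, and assign $v^2$ items to each vertex. Let $o$ be the origin. No four of these $N+1$ points are coplanar. So the segments between them meet only at common endpoints. Each item is at distance at least $d_1=N^{-18}$ from the other points, and from every segment of which it is not an endpoint. Put $\tau=d_1/v$.

Choose $\zeta$, a negative integer power of $v$, with $\zeta^\alpha\le\tau/v$. For each pair of items that belong to adjacent vertices, form a *wire*: take the segment between them and remove a fraction $\zeta$ at each end. Each wire is at distance at least $d_2=(\zeta/N^3)^6\le\tau$ from all other wires, from all items, and from $o$.

Choose further negative integer powers $M,M',1/W$ of $v$, in this order, such that
$$M\le\frac{\tau^\beta}4,\qquad M'\le\min\Big\{\frac{(d_2/2)^\beta}4,\ \frac{M\tau}N\Big\},\qquad\frac{M'}{N^2(W+1)}>vW^{-\alpha\beta}.\tag{12}$$
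The last inequality can be met because $\alpha\beta>1$. All the exponents depend only on $\alpha$ and $\beta$.

Give each item mass $M/N$. On each wire place $W+1$ equally spaced points, including its ends, each of mass $M'/(N^2(W+1))$. The wires then have total mass at most $M'$. Put the remaining mass, which is at least $1/2$, at $o$. This defines $P=Q$, with finite support $\mathcal Z$. Finally, set
$$n_P=\Big\lfloor\frac N{16M\tau^2}\Big\rfloor,\qquad\lambda_v=\frac{M\tau}v .$$
Each item expects $k=n_PM/N$ labels, and $1/32\le k\tau^2\le1/16$.

**Lower-bound.** Hölder functions on $\mathcal Z$ extend to the cube with the same constant and bound, so we may work on $\mathcal Z$. Take a largest independent set of $G$. For each item $x$ of its vertices, let $U_x$ consist of $x$ and the points on the wires of $x$. By independence, these sets are disjoint. Define
$$g_x(z)=\min\Big\{\tau,\ \tfrac12\rho(z,\mathcal Z\setminus U_x)^\alpha\Big\}.$$
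Then $g_x(x)=\tau$, and $g_x\ge d_2/2$ on the rest of $U_x$. Every signed sum $f$ of these functions has Hölder constant $1$. By (12),
$$Q(0<|f|\le t)\le M\,\mathbb 1\{t\ge\tau\}+M'\,\mathbb 1\{t\ge d_2/2\}\le t^\beta .$$
Also $\tau^2n_PP(U_x)\le2k\tau^2\le1/8$. Lemma 1, with $S=J=v^2\operatorname{ind}(G)$ and $\lambda=\tau M/N$, gives $R(1)\ge\lambda_v\operatorname{ind}(G)/8$.

**Structure of the class.** Let $f\in\mathcal H(b)$ with $b\le v$. By (12), no wire point has $0<|f|\le W^{-\alpha}$. Consecutive points of a wire are within distance $1/W$. So $\operatorname{sign}f\in\{0,\pm1\}$ is constant on the points of each wire.

Call an item *strong* if $|f|>\tau/v$ there. The ends of its wires are within distance $\zeta$ of it, so all its wires carry its sign. Thus strong items of adjacent vertices have equal signs. Call a vertex *mixed* if it has strong items of both signs. A neighbor of a mixed vertex has no strong item. Hence the mixed vertices form an independent set.

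**Upper-bound.** Let $Y_x$ be the sum of the labels observed at $x$. For a vertex $u$, let $Y_u$ be the sum of $Y_x$ over its items. By Bernstein's inequality, there is $\theta=C\tau\log v$ such that, for each item,
$$\mathbb P\big(|Y_x/k-f(x)|>\theta\big)\le\tau/v.\tag{13}$$
At an item $x$ of vertex $u$, predict $\operatorname{sign}Y_x$ if $|Y_x|>k\theta$, and $\operatorname{sign}Y_u$ otherwise. At $o$, predict $\operatorname{sign}Y_o$. On the wires, predict arbitrarily.

The wires, and the events in (13), each contribute at most $\lambda_v$ to the expected excess error. At $o$, the noise condition and $\beta>1$ give $f(o)=0$ or $|f(o)|\ge1/(2v)$. By Chebyshev's inequality, $o$ contributes at most $16v^2/n_P\le C\lambda_v$.

Outside the event in (13), an item can be misclassified only if $|f(x)|\le2\theta$ and the vote of its vertex is used. So the mixed vertices contribute at most
$$2\theta M\operatorname{ind}(G)/v\le C\lambda_v\operatorname{ind}(G)\log v .$$

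Now let $u$ be a vertex that is not mixed, say with no strong negative item. Let $F_u=\mathbb EY_u/n_P$, which is the integral of $f\,dQ$ over the items of $u$. The items of $u$ that are not strong contribute at most $M\tau/v^2$. The strong items contribute only when $Y_u\le0$, and then at most
$$F_u+M\tau/v^2\le|F_u-Y_u/n_P|+M\tau/v^2 .$$
Finally, $\mathbb E|F_u-Y_u/n_P|\le\sqrt{M/(vn_P)}\le6M\tau/v^2$. Summing over $u$, the vertices that are not mixed contribute at most $8\lambda_v$. Since $\operatorname{ind}(G)\ge1$, the proof is complete. $\square$

## Final Remarks

Under smoothness and noise conditions, the masses of balls determine the limits of transfer for every pair when $\alpha\beta\le1$. Above that threshold we give no formula for regime (H), and Theorem 2 shows that any such formula must be intractable.

Theorem 3 is an information-theoretic statement. Its learner comes from a minimax argument and uses the marginals, the boundary constraint and the noise profile. The design in Theorem 1 also uses the marginals and the class parameters when $m<n_Q$. We leave open how many unlabeled points can replace knowledge of the marginals, and what sequential requests can gain in regime (T).
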